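\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the satisfiability thresholds for $k$-CNF formulas with bounded variable intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-CNF formula is $\alpha$-intersecting if no two of its clauses have more than $\alpha$ variables in common. Chandrasekaran, Goyal and Haeupler showed that, for fixed $\alpha$, the least number of variables, clauses and intersecting clause pairs of an unsatisfiable formula of this kind is $\tilde\Theta(2^{k/\alpha})$, $\tilde\Theta(2^{k(1+1/\alpha)})$ and $\tilde\Theta(2^{k(2+1/\alpha)})$ respectively, and that its least maximum degree is $\tilde\Theta(2^k)$. We give a short proof from first principles of their explicit bounds for all $1\le\alpha<k$, including a randomized polynomial-time algorithm below the lower bounds. The unsatisfiable formula comes from a greedy construction that adds each edge together with its cyclic shifts. It is therefore regular, and all four upper bounds follow at once, in slightly stronger form. The lower bounds combine the classical shrinking step with one count of coin flips, which takes the place of the algorithmic Lov\'asz Local Lemma.
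\end{abstract}

\section{Introduction}

A CNF formula that is small or sparse enough is satisfiable, whatever the signs of its literals. For any measure of size one can ask where this guarantee ends. The answer is the \emph{satisfiability threshold} of the measure.

For the \emph{number of clauses} of a $k$-CNF the threshold is $2^k$. A clause excludes a $2^{-k}$ fraction of the assignments, and the $2^k$ clauses on a fixed set of $k$ variables exclude them all. By the Lov\'asz Local Lemma \cite{EL}, the same example is extremal up to a constant factor for the \emph{maximum clause degree}.

The clauses of this example overlap completely. Chandrasekaran, Goyal and Haeupler \cite{CGH} studied formulas in which two clauses may share only $\alpha$ variables. They proved lower bounds for four thresholds and constructed one formula that, for fixed $\alpha$, nearly attains all four. This paper gives a simpler proof of their result.

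The main simplification is in the construction, which needs a dense hypergraph with small intersections \emph{and} small degrees. In \cite{CGH} the density comes from de Caen's bound on Tur\'an numbers, applied to a maximal $(k+\alpha)$-uniform hypergraph. A second stage then shrinks the edges in order to control the degrees. We instead let the greedy procedure add a whole perfect matching in each round, formed by the shifts of one edge. By symmetry only that one edge has to be tested, which takes a union bound, and all degrees stay equal. No Tur\'an number, second stage or finite field is needed.

For the lower bounds we keep the known shrinking step and analyze a simple algorithm directly. Shrunken clauses have fewer than $k$ literals, and this slack lets the binomial theorem give both the constants of \cite{CGH} and a polynomial running time. The proofs, in Sections~\ref{sec:hyper}--\ref{sec:upper}, rely on no cited result.

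\section{Related work}

Shrinking edges at their vertices of high degree and then applying the local lemma is the method of Erd\H{o}s and Lov\'asz \cite{EL}. Besides \cite{CGH}, the closest work is that of Scheder \cite{S08,S10}, who treats the number of clauses. The criterion that a formula with few variables of high degree is satisfiable is Theorem~2.3 of \cite{S08}. Our Lemma~\ref{lem:tails} is the argument behind it, in essentially the form used in \cite{CGH} and \cite[Lemma~A.1]{S10}. The random choice of signs in Section~\ref{sec:upper} is also taken from \cite{S08,S10}.

The upper bound in \cite{S08} uses a maximal hypergraph and does not address degrees. The one in \cite{S10} follows Kostochka and R\"odl \cite{KR} in using Kuzjurin's construction \cite{Kuz}, which rests on Vandermonde systems over a finite field. Those hypergraphs are regular too, and for fixed $\alpha$ they give better powers of $k$ than ours or those of \cite{CGH}. Our Lemma~\ref{lem:shifts} uses the same $k$-partite vertex set, but replaces the algebra by the greedy argument of Gilbert and Varshamov \cite{Gil,Var}. Keeping a greedy code closed under a group is a familiar device in coding theory. We have not seen it applied to these thresholds.

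The algorithm in Section~\ref{sec:lower} and its analysis are an instance of Moser's entropy compression \cite{Mos,MT}, in the assign-and-erase form of Grytczuk, Kozik and Micek \cite{GKM} and of Esperet and Parreau \cite{EP}. A related proof for $k$-CNF is due to Messner and Thierauf \cite{MeT}. We can do without the witness trees of \cite{MT} and the enumeration of Dyck words in \cite{EP}, but we claim no new principle for the lower bounds. For a reader who takes the algorithmic local lemma as given, that half of the proof is the known one. The saving there is that a short count replaces the quoted theorem.

\section{Preliminaries}

Throughout, $1\le\alpha<k$ are integers. A hypergraph is \textbf{$k$-uniform} if each edge has $k$ vertices, and \textbf{$\alpha$-intersecting} if distinct edges have at most $\alpha$ common vertices. The \textbf{degree of a vertex} is the number of edges containing it.

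Each clause of a $k$-CNF consists of $k$ literals on distinct variables. Forgetting the signs turns the clauses into the edges of a $k$-uniform hypergraph, and we use the same terms for the formula and its hypergraph. We write $n$ for the number of variables, $m$ for the number of clauses, and $i$ for the number of \textbf{clause intersections}, that is, unordered pairs of clauses with a common variable. The \textbf{maximum degree} $\Delta$ is the largest number of other clauses that one clause meets. The \textbf{thresholds} $\mu_n,\mu_m,\mu_i,\mu_\Delta$ are the minima of these quantities over all unsatisfiable $\alpha$-intersecting $k$-CNF formulas.

We abbreviate
\[
s=k-\alpha \qquad\text{and}\qquad d=\frac{2^{k-\alpha}}{ek}.
\]

\section{Results}

The first theorem is the lower bound of \cite{CGH}, with the same $L_i$, $L_n$ and $L_m$. For $\Delta$, that paper quotes the sharper bound of the local lemma. The value $L_\Delta$ below suffices for Corollary~\ref{cor:thresholds}.

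\begin{theorem}\label{thm:lower}
Let $1\le\alpha<k$, and let $F$ be an $\alpha$-intersecting $k$-CNF for which at least one of the following holds:
\begin{align*}
i&<L_i=\frac{(d-1)^{2+1/\alpha}}{2\alpha}, & n&<L_n=d^{1/\alpha},\\
m&<L_m=\frac{d^{1+1/\alpha}}{k}, & \Delta&<L_\Delta=d-1.
\end{align*}
Then $F$ is satisfiable, and a randomized algorithm finds a satisfying assignment in expected polynomial time.
\end{theorem}

If $d<1$, all four bounds have absolute value below $1$, however the power in $L_i$ is read. The hypothesis then allows only formulas with pairwise disjoint clauses, for which the theorem is trivial. In its proof we may therefore assume $d\ge1$.

\begin{theorem}\label{thm:upper}
For all $1\le\alpha<k$, some unsatisfiable $\alpha$-intersecting $k$-CNF obeys all of
\begin{align*}
i&\le 2^{k(2+1/\alpha)}k^{4+2/\alpha}, & n&\le 2\cdot 2^{k/\alpha}k^{2+2/\alpha},\\
m&\le 2\cdot 2^{k(1+1/\alpha)}k^{2+2/\alpha}, & \Delta&\le 2^kk^2.
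\end{align*}
\end{theorem}

This implies the upper bounds of \cite{CGH}, namely
\begin{align*}
U_i&=\alpha^2 2^{(k+\alpha)(2+1/\alpha)}k^{5+2/\alpha}, & U_n&=2\alpha\,2^{k/\alpha}k^{2+2/\alpha},\\
U_m&=\alpha\,2^{(k+\alpha)(1+1/\alpha)}k^{2+2/\alpha}, & U_\Delta&=\alpha\,2^{k+\alpha}k^2,
\end{align*}
since these are our bounds multiplied by $\alpha^22^{2\alpha+1}k$, $\alpha$, $\alpha2^\alpha$ and $\alpha2^\alpha$ respectively.

We write $\tilde\Theta(x)$ for a quantity that lies between $x(\log x)^{-c}$ and $x(\log x)^c$ for all large $k$, where $c$ is an absolute constant.

\begin{corollary}\label{cor:thresholds}
For every fixed $\alpha\ge1$:
\begin{itemize}
\item $\mu_i=\tilde\Theta(2^{k(2+1/\alpha)})$,
\item $\mu_n=\tilde\Theta(2^{k/\alpha})$,
\item $\mu_m=\tilde\Theta(2^{k(1+1/\alpha)})$,
\item $\mu_\Delta=\tilde\Theta(2^k)$.
\end{itemize}
\end{corollary}

Indeed, if $x$ is the stated power of two, the theorems place the threshold between $\Omega_\alpha(x/k^3)$ and $2k^6x$.

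\section{Shrinking and Shift-invariant $\alpha$-intersecting Hypergraphs}\label{sec:hyper}

Each theorem needs one fact about hypergraphs. The first is the shrinking step. Call a vertex \textbf{heavy} if its degree exceeds $d$.

\begin{lemma}\label{lem:tails}
Suppose an $\alpha$-intersecting $k$-uniform hypergraph has at most $d^{1/\alpha}$ heavy vertices. List the vertices with the heavy ones first, and call the last $s$ vertices of each edge its \emph{tail}. Then every vertex lies in the tails of at most $d$ edges.
\end{lemma}

\begin{proof}
Only a heavy vertex $x$ needs checking. If $x$ is in the tail of an edge, the first $\alpha$ vertices of that edge precede $x$ and so are heavy. Together with $x$ they are $\alpha+1$ vertices, which determine the edge. There are at most $(d^{1/\alpha})^\alpha=d$ ways to choose them.
\end{proof}

The second fact is the construction.

\begin{lemma}\label{lem:shifts}
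Let $q$ and $D$ be positive integers with $q^\alpha\ge Dk^{\alpha+1}$. Then there is an $\alpha$-intersecting $k$-uniform hypergraph with $kq$ vertices and $qD$ edges in which every vertex has degree $D$.
\end{lemma}

\begin{proof}
The vertex set is $\{1,\dots,k\}\times\mathbb Z_q$. A word $w\in\mathbb Z_q^k$ stands for the edge $\{(1,w_1),\dots,(k,w_k)\}$, so two edges share one vertex for each position in which their words agree. The $q$ \emph{shifts} $w+(c,\dots,c)$, $c\in\mathbb Z_q$, of any word partition the vertex set.

Start with $W=\emptyset$ and repeat the following $D$ times: choose a word that agrees with each word of $W$ in at most $\alpha$ positions, and add all its shifts to $W$. Such a word always exists, because $|W|<qD$ and a uniformly random word agrees with a given one in more than $\alpha$ positions with probability at most
\[
\binom{k}{\alpha+1}q^{-(\alpha+1)}\le\Bigl(\frac kq\Bigr)^{\alpha+1}\le\frac1{qD}.
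\]
Since $W$ is closed under shifts, every shift of the chosen word also agrees with each old word in at most $\alpha<k$ positions. Distinct shifts of it agree nowhere. Thus each round keeps $W$ $\alpha$-intersecting, adds $q$ new edges, and raises every degree by one.
\end{proof}

\section{An Algorithmic Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F$ have $h$ heavy variables. Each of them lies in more than $d\ge1$ clauses, and so is shared by at least $(d-1)^2/2$ pairs of clauses. A clause has $k$ variables and a pair shares at most $\alpha$, so
\[
n\ge h,\qquad km\ge hd,\qquad \alpha i\ge h(d-1)^2/2 .
\]
Also $\Delta>d-1$ if $h>0$. Hence $h>d^{1/\alpha}$ would contradict each of the four hypotheses, and Lemma~\ref{lem:tails} applies.

Regard the tail of each clause as a clause of $s$ literals, with the signs it has in $F$. It suffices to satisfy the tails. For each variable, fix a list of the at most $d$ tails containing it. Call a tail \emph{false} if all its variables are set and none of its literals is true. Start with all variables unset, and repeat the following step as long as some variable is unset.
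\begin{quote}
Set the first unset variable $x$ by a fair coin flip. If some tail in the list of $x$ is now false, \emph{erase} the first such tail, that is, unset its $s$ variables.
\end{quote}
No tail is false between steps, because a tail that becomes false contains $x$, and an erasure unsets $x$. So if the algorithm stops, it has satisfied $F$.

Put $t=kn$. We count the sequences of $st$ coin flips on which the algorithm has not stopped after $st$ steps. The \emph{record} of such a run has one entry per step: the position of the erased tail in the list of $x$, or $0$ if there was no erasure. The run assigns $st$ values and each erasure removes $s$ of them, so at most $t$ entries are nonzero. As $sd\ge1$, the number of records is at most
\[
\sum_{j=0}^{t}\binom{st}{j}d^j\le(sd)^t\sum_{j=0}^{st}\binom{st}{j}s^{-j}=(sd)^t\Bigl(1+\frac1s\Bigr)^{st}\le(esd)^t .
\]

Read from the start, a record determines which variables are unset after each step. So it tells us which variable received each coin flip, and which tail, if any, was erased to remove that value. A removed value is the one that makes the variable's literal in that tail false. The record therefore determines all the flips except the at most $n$ that were not removed, and it arises from at most $2^n$ sequences. Consequently the probability of not stopping within $st\le k^2n$ steps is at most
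\[
\frac{2^n(esd)^t}{2^{st}}=2^n\Bigl(\frac sk\Bigr)^{kn}\le2^n\Bigl(1-\frac1k\Bigr)^{kn}\le\Bigl(\frac2e\Bigr)^n .
\]
For a nonempty formula this is less than $3/4$. So $F$ is satisfiable, and restarting after every $k^2n$ steps finds a satisfying assignment in expected polynomial time.
\end{proof}

\section{Upper bounds for all four thresholds}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $D=k2^k$ and $q=\lceil 2^{k/\alpha}k^{1+2/\alpha}\rceil$, so that $q^\alpha\ge Dk^{\alpha+1}$. Lemma~\ref{lem:shifts} gives an $\alpha$-intersecting $k$-uniform hypergraph with $n=kq$ vertices, $m=qD=2^kn$ edges and all vertex degrees equal to $D$.

Turn each edge into a clause, choosing the signs of all literals independently and uniformly at random. The expected number of satisfying assignments is
\[
2^n(1-2^{-k})^m\le(2/e)^n<1,
\]
so some choice of signs gives an unsatisfiable formula. Its parameters obey
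\[
n=kq\le2\cdot2^{k/\alpha}k^{2+2/\alpha},\qquad m=2^kn,\qquad \Delta\le kD=2^kk^2,\qquad i\le m\Delta/2,
\]
which gives the four stated bounds.
\end{proof}

\end{document}
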